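# Anchor-Changing Vector Critics: Multi-Objective Reinforcement Learning with $\tilde O(\sqrt m)$ Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many policies must be evaluated to solve a discounted Markov decision process (MDP) with $m$ objectives to high accuracy. Known guarantees that are free of the number of states are polynomial in $1/\epsilon$, depend on the instance, or are at least linear in $m$. We give an anchor-changing framework that finds an $\epsilon$-optimal stationary policy, for any Lipschitz concave criterion, after evaluating $\sqrt m\cdot\mathrm{poly}\big(\frac1{1-\gamma},\log\frac{m|\mathcal A|}{\epsilon}\big)$ policies. A randomized version has the same bound, and its total number of scalar evaluations is nearly linear in $m$. No ergodicity, coverage or Slater condition is needed. The result applies to proportional fairness, constrained MDPs and the max-min trade-off.

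## 1 Introduction

An agent with $m$ reward functions has to select a point of the region $\mathcal V\subset\mathbb R^m$ of value vectors that its policies achieve. Three standard selection rules are:

1. Proportional fairness: maximize $\sum_i a_i\log v_i$.
2. Hard constraints: maximize $v_1$ while keeping $v_i\ge b_i$ for $i\ge2$.
3. Max-min trade-off: maximize $\min_i v_i/c_i$.

Zhou et al. [1] treated all three by running a first-order method on the value vector and regularizing each step toward a changing anchor policy. With exact gradients, their ARNPG framework needs $\tilde O(1/\epsilon)$ iterations. Gladin et al. [6] obtained a polylogarithmic dependence on $1/\epsilon$ for constrained MDPs by a cutting-plane method, at the price of $\tilde O(m)$ iterations. Order $m$ is also the lower bound for black-box first-order optimization to high accuracy in dimension $m$ [7].

Both methods update the policy using the $Q$-function of one weighted sum of the rewards. An MDP offers more information. The $m$ separate $Q$-functions of one policy, which we call its *vector critic*, describe a whole piece of $\mathcal V$. We show that this information reduces the number of policies quadratically.

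**Main contributions**

1. We construct a regularized MDP whose anchor is a vector critic together with a metric on the objectives. Its value satisfies a two-sided quadratic inequality on every MDP (Section 3.1).
2. We give a rule for changing the anchor that reduces the regularization error geometrically. Meanwhile the set of candidate weight vectors keeps Gaussian width nearly linear in $m$ (Section 3.3).
3. For fixed $\gamma$, we prove that $\tilde O(\sqrt m)$ policies, $\tilde O(\sqrt m)$ sequential rounds and $\tilde O(m)$ scalar evaluations suffice simultaneously (Theorem 1). The accuracy enters only through logarithms, and the number of states does not enter.
4. We derive single-policy guarantees for the three criteria above (Section 4).

### 1.1 Related works

Primal-dual policy gradient methods for constrained MDPs converge at rate $O(1/\sqrt T)$ [2] or $\tilde O(1/T)$ [1, 3]. Last-iterate results have polynomial rates [4, 5], or linear rates with instance-dependent constants [4]. For matrix games, which are the one-state max-min problem, $\tilde O(\epsilon^{-2/3})$ matrix-vector products suffice [9].

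The closest result is [6], which uses $\tilde O(m/(1-\gamma))$ policy gradient steps under Slater, uniqueness and ergodicity assumptions. The method of Lee and Sidford [8] solves a linear program with $\tilde O(\sqrt{\mathrm{rank}})$ linear systems, but the rank here is of order $|\mathcal S|+m$. Parallel convex optimization [10], applied to the dual problem, saves rounds by solving many scalarized MDPs in each round. It therefore does not reduce the number of policies.

Our inner loop combines known ideas. It is an accelerated level method [11] whose steps are minimizations over a ball [15], carried out by trust-region Newton steps [16]. It is steered by the Steiner point, whose stability is due to Bubeck et al. [12]. Martínez-Rubio and Guzmán [13] and Loginov et al. [14] used that stability for convex optimization over sets of small width, the latter in an accelerated level method. Our anchor update draws on $\ell_1$ Lewis weights [8, 17], multi-rank rescaling [18] and reward shaping [19]. To our knowledge, the regularized MDP and the anchor update are new.

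## 2 Preliminaries

**System model.** Let $(\mathcal S,\mathcal A,P,\rho,\gamma,r)$ be a finite MDP with $|\mathcal A|\ge2$ and $r:\mathcal S\times\mathcal A\to[0,1]^m$. Write $V^\pi\in\mathbb R^m$ for the expected discounted reward of $\pi$ from $\rho$. Given a concave $F:\mathbb R^m\to\mathbb R$, we want to attain
$$F^*=\max_{v\in\mathcal V}F(v).\tag{1}$$

**Exact evaluation.** The algorithm knows $r,\rho,\gamma,F$ and accesses $P$ only through *passes*. A pass is one scalar dynamic program. Run backward, it gives an optimal $Q$-function or one scalar $Q$-function of a policy. Run forward, it gives the visitation measure of a policy from a given, possibly signed, source. Our policies use a clock and a small counter, and a pass costs $\tilde O((1-\gamma)^{-2})$ products of $P$ or $P^\top$ with a vector.

A *round* is a batch of passes that do not depend on each other. Computation not involving $P$ is not counted. It consists of linear algebra, explicit convex programs and Gaussian averages.

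**Layered form.** Appendix B.4 reduces (1) to the following problem, which we use until Section 3.4.

- The states form $n\ge2$ layers, visited in order without discounting, and $\rho$ is supported on the first.
- The actions are $0$ and $1$.
- Rewards are nonnegative, and their sum along any trajectory lies in $[0,1]^m$.
- $F$ is $1$-Lipschitz, $F(0)=0$, and $\epsilon\le1/2$.

We write $(P\psi)(s,a)=\sum_{s'}P(s'|s,a)\psi(s')$, which is zero in the last layer.

**Duality.** Let $\Lambda$ be the Euclidean unit ball, $g(\lambda)=\max_{v\in\mathcal V}\langle\lambda,v\rangle$, and $\phi(\lambda)=\max_{v\in[0,1]^m}\{F(v)-\langle\lambda,v\rangle\}$. For $v\in[0,1]^m$,
$$F(v)=\min_{\lambda\in\Lambda}\{\langle\lambda,v\rangle+\phi(\lambda)\},\tag{2}$$
with the minimum attained at a supergradient of $F$. Hence $g+\phi\ge F^*$ on $\Lambda$.

**Notations.** Norms are Euclidean or spectral. For a compact convex $\mathcal K$ and $Z\sim N(0,I_m)$, the *width* is $w(\mathcal K)=\mathbb E\max_{u\in\mathcal K}\langle Z,u\rangle$. The *Steiner point* $\mathrm{st}(\mathcal K)\in\mathcal K$ is the expected maximizer. For a large absolute constant $c_0$, set
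$$L=\lceil c_0\log(mn/\epsilon)\rceil,\quad J=3(n+L),\quad C=3n\sqrt m,\quad \kappa=\tfrac1{2L},\quad \zeta=6nCe^{-L},$$
$$\alpha=\tfrac1{13000Ln^2},\quad \beta=2\cdot10^5L^2n^3,\quad \beta'=4\beta(J+1)^2,\quad \eta=\tfrac1{600\beta'},\quad \chi=\tfrac\eta8,$$
$$\bar w=6000L^{3/2}n^4(J+1)^2m,\qquad T=\big\lceil\sqrt{\bar w/\alpha}\,\big\rceil.$$

A quantity is *polynomially bounded* if it is at most $(mnL/\epsilon)^{O(1)}$, with an exponent independent of $c_0$. We take $c_0$ so large that $\sqrt\zeta$ times any such quantity arising below is less than $1$. In this sense $e^{-L}$, $\zeta$ and $\sqrt\zeta$ are *negligible*.

## 3 Anchor-changing vector critics

### 3.1 The regularized MDP

An *anchor* is a pair $(M,W)$. Here $M$ is an invertible $m\times m$ matrix with $\|M\|\le1$, and $W$ assigns to each state a vector in $\mathbb R^m$ of norm at most $\sqrt m$. Define
$$\tilde r(s,a)=Mr(s,a)+PW(s,a)-W(s),\qquad c(s,a)=\|\tilde r(s,a)\|\le C/n.$$
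Up to reward shaping, replacing the weights $\lambda$ by $\lambda+M^\top u$ changes the reward at $(s,a)$ by at most $\|u\|c(s,a)$. A decision should therefore be smoothed at the scale of the sum of $c$ that follows it. That sum depends on the policy. We measure it with a counter, which keeps the optimal value convex in $\lambda$.

Let $X$ have density proportional to $e^{-|x|}$ on $[-L,L]$. Put $S(y)=\mathbb E(y+X)_+$ and $S_0(y)=S(y)-yS'(y)$. Let $\pi_y(0)=S'(y)$ and $\pi_y(1)=1-S'(y)$. For $y\in\mathbb R$, define a distribution on pairs $(a,k)$ by
$$p^y(a,0)=\pi_y(a)-\kappa S_0(y),\qquad p^y(a,k)=\kappa S_0(y)2^{-k}\quad(k\ge1).$$
Let $\mathcal P$ be the convex hull of these distributions. It contains the two pure actions $p^{\pm L}$, for which $k=0$.

The regularized MDP has states $(s,j)$ with $0\le j\le J$, and starts with $j=0$. One step runs as follows.

1. The agent selects $p\in\mathcal P$, draws $(a,k)\sim p$, and sets $j'=\min\{j+k,J\}$.
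2. It receives $\langle\lambda,r(s,a)\rangle$ plus the *bonus* $(j'+1)c(s,a)+C(j+k-j')$.
3. The state moves according to $P$. Independently, the counter is reset to $0$ with probability $1/n$, and otherwise becomes $j'$.

For a policy $\pi$ of this MDP, let $B^\pi\ge0$ be its expected total bonus. Its value vector $V^\pi$ lies in $\mathcal V$. Define
$$f(\lambda)=\max_\pi\{\langle\lambda,V^\pi\rangle+B^\pi\},\qquad \Psi=f+\phi.$$
Then $f$ is convex, $f\ge g$, and $\Psi\ge F^*$ on $\Lambda$. One pass computes $f(\lambda)$ and an optimal policy $\pi_\lambda$, specified in Appendix A.

**Proposition 1.** *For every anchor and $\lambda\in\Lambda$ there is a matrix $\Sigma_\lambda\succeq0$ such that, for $\|u\|\le2\alpha$,*
$$\tfrac1{13}u^\top\Sigma_\lambda u\le f(\lambda+M^\top u)-f(\lambda)-\langle u,MV^{\pi_\lambda}\rangle\le6u^\top\Sigma_\lambda u+2\zeta.\tag{3}$$
*Moreover, $\operatorname{tr}\Sigma_\lambda\le\beta\beta'(\Psi(\lambda)-F^*+3\zeta)$. Given $\pi_\lambda$ and its visitation measure, $m$ passes compute $\Sigma_\lambda$, and one pass draws a sample from $N(0,\Sigma_\lambda)$.*

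*Remark.* The upper bound in (3) is a smoothness inequality. The matching lower bound is what makes Newton steps converge at an absolute geometric rate within a ball of radius $\alpha$.

### 3.2 InnerLoop

Fix an anchor. Use coordinates $u\in\Omega=M^{-\top}\Lambda$, where $\lambda=M^\top u$, and regard $f,\phi,\Psi$ as functions of $u$.

InnerLoop keeps a compact convex set $\mathcal M$ of pairs $(v,b)$ with $b\ge0$, each realized by a policy with $V^\pi=v$ and $B^\pi\ge b$. It defines the lower model
$$\hat\Psi(u)=\phi(u)+\max_{(v,b)\in\mathcal M}\{\langle u,Mv\rangle+b\}\le\Psi(u).$$
The sets $\mathcal Z_i\subset\mathcal V$ below come from earlier anchors. The routine Ball, given in Lemma 9, approximately minimizes $\Psi$ over a ball of radius $\alpha$.

> **Algorithm 1: InnerLoop**$(M,W,\bar u,\{\mathcal Z_i\})$
>
> Let $\mathcal M$ be the convex hull of the sets $\mathcal Z_i\times\{0\}$ and the pair $(V^\pi,B^\pi)$ of $\pi=\pi_{\bar u}$.
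>
> 1. Choose $(v,b)\in\mathcal M$ maximizing $F(v)+b$. Set $G=\Psi(\bar u)-F(v)$ and $\delta=G-b$.
> 2. If $G\le\epsilon$ or $\delta\le\chi G$, return $\lambda=M^\top\bar u$, a Markov policy $\bar\pi$ realizing $(v,b)$, and $G$.
> 3. Set $\ell=\Psi(\bar u)-\delta/2$. While $\Psi(\bar u)>\ell+\delta/4$ and $\mathcal K=\{u\in\Omega:\hat\Psi(u)\le\ell\}$ is nonempty:
>    - Choose $z\in\mathcal K$ within $\alpha T/4$ of $\mathrm{st}(\mathcal K)$.
>    - Compute $u=\mathrm{Ball}(\bar u+(z-\bar u)/T)$. Add the pair of $\pi_u$ to $\mathcal M$ and take the convex hull.
>    - If $\Psi(u)\le\Psi(\bar u)-\delta/(8T)$, set $\bar u\leftarrow u$.
> 4. Go to step 1.

**Proposition 2.** *Suppose that initially $\{u\in\Omega:\hat\Psi(u)\le\Psi(\bar u)\}$ lies in an origin-symmetric convex set of width at most $\bar w$. Then InnerLoop stops after $O(L^{7/2}T)$ policies and rounds, and never increases $\Psi(\bar u)$. Its output satisfies $G=\Psi(\lambda)-F(V^{\bar\pi})$, and either $G\le\epsilon$ or $B^{\bar\pi}\ge(1-\chi)G$.*

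The cost is governed by $\sqrt{\bar w}$. It remains to remove the regularization error while keeping the width nearly linear in $m$.

### 3.3 Changing the anchor

Let $(\lambda,\bar\pi,G)$ be an output with $G>\epsilon$. Let $x(s,a)$ be the probability that $\bar\pi$ visits $(s,a)$, and let $V_0(s)\in\mathbb R^m$ be its value vector from $(s,0)$. Put $A=r+PV_0-V_0$ and
$$\mathcal Z=\Big\{V^{\bar\pi}+\frac1{3n^2}\sum_{s,a}t(s,a)x(s,a)A(s,a):\ |t|\le1\Big\},\qquad H=\sum_{s,a}x\,\frac{(MA)(MA)^\top}{\|MA\|}.$$
Terms with $A=0$ are omitted from $H$. Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalue at least
$$\theta=\frac{G}{48mn^2(J+1)^2}.$$

Let $E_0(s)\ge0$ be the optimal regularized value at $(s,1)$ minus that at $(s,0)$, for the weights $\lambda$. Let $\tilde Y(s)$ be the projection of $Y(s)=MV_0(s)-W(s)$ onto the ball of radius $3E_0(s)$. The new anchor is
$$M^+=(I-\eta\Pi)M,\qquad W^+=(1-\eta)W+\eta(I-\Pi)(W+\tilde Y).\tag{4}$$

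**Proposition 3.** *The pair $(M^+,W^+)$ is an anchor, and the following hold.*

1. *$\mathcal Z\subset\mathcal V$. One pass gives a visitation measure realizing any specified point of $\mathcal Z$.*
2. *The new regularized objective satisfies $\Psi^+(\lambda)\le\Psi(\lambda)-\eta G/8$.*
3. *Let $\mathcal C$ be compact, convex and origin-symmetric, with $w(M^{-\top}\mathcal C)\le\bar w$. Put $\mathcal C^+=\{\lambda'\in\mathcal C:\sum x|\langle\lambda',A\rangle|\le3n^2G\}$. Then*
$$w\big((M^+)^{-\top}\mathcal C^+\big)\le w(M^{-\top}\mathcal C)+576\,\eta\sqrt L\,n^4(J+1)^2m.$$

*Proof sketch.* Moving $W$ toward the current critic removes the part of the bonus caused by poor shaping. Most of the remaining bonus lies in the range of $\Pi$, so shrinking $M$ there lowers $\Psi$. In those same directions, $\mathcal Z$ confines the candidate weights to a weighted $\ell_1$ ball. Its width is nearly linear in $m$, which limits the cost of shrinking $M$. The full proof is in Appendix B.3.

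### 3.4 Theoretical guarantee

> **Algorithm 2: Anchor-changing vector critics (AVC)**
>
> Set $M_0=I$, $W_0=0$, $\lambda_{-1}=0$. For $k=0,1,\dots$:
>
> 1. $(\lambda_k,\bar\pi_k,G_k)\leftarrow\mathrm{InnerLoop}(M_k,W_k,M_k^{-\top}\lambda_{k-1},\{\mathcal Z_i\}_{i<k})$.
> 2. If $G_k\le\epsilon$, return $\bar\pi_k$.
> 3. Form $\mathcal Z_k$ and update the anchor by (4).

We now return to the discounted problem. Below, $\tilde O$ hides powers of $\log\frac{m|\mathcal A|L_F}{(1-\gamma)\epsilon}$ and no dependence on $|\mathcal S|$.

**Theorem 1.** *Let $F$ be concave and $L_F$-Lipschitz, with $L_F\ge1$, and let $0<\epsilon\le1/2$. For every finite MDP, AVC yields a stationary policy $\hat\pi$ with $F(V^{\hat\pi})\ge F^*-\epsilon$.*

1. *With exact matrices $\Sigma_\lambda$, the algorithm is deterministic. The numbers of policies and of rounds are both*
$$\tilde O\Big(\frac{\sqrt m}{(1-\gamma)^9}\Big).$$
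2. *With sampled matrices, the same bounds hold with probability at least $1-\epsilon$, and the total number of passes is $\tilde O\big(m/(1-\gamma)^{22}\big)$.*

For fixed $\gamma$, part 2 uses the same order of scalar evaluations as the cutting-plane method [6], up to logarithms, but quadratically fewer policies and rounds. Its dependence on $1-\gamma$ is much worse, and we have not optimized it.

## 4 Theoretical applications

Each corollary has the complexity of Theorem 1. The additional parameters enter only through logarithms.

### 4.1 Proportional fairness

Let $a_i>0$ with $\sum_ia_i=1$, and let $v^*$ maximize $\sum_ia_i\log v_i$ over $\mathcal V$. The analysis in [1] shifts the logarithms and pays polynomially in the inverse of the shift. We approximate $v^*$ itself.

**Corollary 1.** *Suppose $\max_\pi V_i^\pi\ge v_{\min}>0$ for each $i$. AVC finds a stationary policy with $|V_i^{\hat\pi}-v_i^*|\le\epsilon v_i^*$ for all $i$.*

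### 4.2 Constrained Markov decision process

Let $V_1^*$ be the optimum of a feasible problem with constraints $v_i\ge b_i$ for $i\ge2$.

**Corollary 2.** *AVC finds a stationary policy with $V_1^{\hat\pi}\ge V_1^*-\epsilon$ and $V_i^{\hat\pi}\ge b_i-\epsilon$ for $i\ge2$. If some policy satisfies every constraint with a known margin $\xi>0$, the constraints can be met exactly.*

### 4.3 Max-min trade-off

**Corollary 3.** *For $c_{1:m}>0$, AVC finds a stationary policy with $\min_iV_i^{\hat\pi}/c_i\ge\max_{v\in\mathcal V}\min_iv_i/c_i-\epsilon$.*

## 5 Conclusion and future works

Using a vector critic as the anchor reduces the number of policies needed for high accuracy from $\tilde O(m)$ to $\tilde O(\sqrt m)$, with no assumption on the MDP. The result concerns evaluation complexity in the exact tabular setting. We do not claim a better running time, or that $\sqrt m$ is optimal. A lower bound for vector critics, smaller powers of $1/(1-\gamma)$, and sample-based versions remain open.

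## A Supporting lemmas

Fix an anchor and $\lambda$. A *perturbation* is a family $\Delta_j(s,a)$, $0\le j\le J$, that adds $\Delta_{j'}(s,a)$ to the reward of each step. Write $\mathbb E^\pi[\Delta]$ for its expected total under $\pi$.

**Lemma 1.** *For all $y$, $0\le S_0(y)\le L\min_a\pi_y(a)$. For $|y|\le L-1$,*
$$S''(y)\le2\min_a\pi_y(a),\qquad |y|S''(y)\le2S_0(y),\qquad S''(y)\le4S_0(y).$$
*For every policy $\pi$,*
$$B^\pi-\zeta\le\mathbb E^\pi[(j+1)c]\le B^\pi.\tag{5}$$

*Proof.* By symmetry, $\min_a\pi_y(a)=\Pr(X>|y|)$ and $S_0(y)=\mathbb E[X;X>|y|]$. Also, $S''$ is the density of $X$. The first claim follows. For the next three, integrate only over $[|y|,|y|+1]$ and use $1-e^{-1}\ge\frac12$ and $\int_0^1te^{-t}dt\ge\frac14$.

In particular, $p^y(a,0)\ge\pi_y(a)/2$, and $p(a,k)\le2^{-k}/4$ for $p\in\mathcal P$ and $k\ge1$. Thus $\mathbb E(3/2)^k\le3$ at each step, conditionally on the past. The total of the terms $j+k-j'$ is at most $(\sum k-J)_+\le(3/2)^{\sum k-J}$. Its mean is at most $3^n(2/3)^J\le e^{-L}$, which gives (5). ∎

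It follows that $\Psi$ is polynomially bounded on $\Lambda$, uniformly over anchors.

The Bellman equations of the regularized MDP are
$$q_j=\langle\lambda,r\rangle+(j+1)c+P\big[(1-\tfrac1n)U_j+\tfrac1nU_0\big]\quad(j\le J),\qquad q_j=q_J+(j-J)C\quad(j>J),$$
$$U_j(s)=\mathcal T_j(q):=\max_{p\in\mathcal P}\sum_{a,k}p(a,k)\,q_{j+k}(s,a).$$
We use the last formula for all $j\ge0$. The map $\mathcal T_j$ is convex and monotone, and commutes with adding a constant. Define
$$D_j=q_{j+1}-q_j,\qquad E_j=U_{j+1}-U_j,$$
$$\tau_j(s)=\kappa\sum_a\sum_{k\ge1}2^{-k}(q_{j+k}-q_j)(s,a)=\kappa\sum_a\sum_{k\ge0}2^{-k}D_{j+k}(s,a).$$
When $\tau_j>0$, put $y_j(s)=(q_j(s,0)-q_j(s,1))/\tau_j(s)$. Direct substitution gives
$$\sum_{a,k}p^y(a,k)q_{j+k}(s,a)=q_j(s,1)+\tau_j\big[S(y)+S'(y)(y_j-y)\big].\tag{6}$$
By convexity of $S$, this is maximal at $y=y_j$. The policy $\pi_\lambda$ selects $p^{y_j(s)}$ at $(s,j)$.

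**Lemma 2.** *$D_j$ and $E_j$ lie in $[0,C]$ and are nondecreasing in $j$. Moreover,*
$$D_j\ge c+(1-\tfrac1n)PE_j,\qquad 0<\tau_j\le4\kappa C,\qquad E_j\le\tau_j/\kappa.$$

*Proof.* Use backward induction over layers. For $j<J$ we have $D_j=c+(1-\frac1n)PE_j\le C$, and for $j\ge J$ we have $D_j=C$. This gives the claims on $D_j$ and $\tau_j$.

Hence $q_j\le q_{j+1}\le q_j+C$ and $2q_{j+1}\le q_j+q_{j+2}$. The three properties of $\mathcal T_j$ transfer these inequalities to $U_j$. Finally, evaluate the maximizer $p$ for $U_{j+1}$ in the formula for $U_j$. This gives $E_j\le\sum p(a,k)D_{j+k}\le\tau_j/\kappa$. ∎

Call $\Delta$ *$h$-admissible* if $|\Delta_j(s,a)|\le h(D_0(s,a)+E_0(s))$ everywhere. Primes denote quantities of the perturbed MDP. Let $\dot q$ and $\dot U$ be the changes in the values of the fixed policy $\pi_\lambda$.

**Lemma 3.** *If $\Delta$ is $h$-admissible and $6nh\le1$, then $|q_j'-q_j|$ and $|\dot q_j|$ are at most $6nh(D_j+E_0)$. If instead $\Delta_j=c/3$, then $U_0'\le U_0+E_0$.*

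*Proof.* Fix a state, and suppose $|z_j(a)|\le tD_j(a)+t'$ for all $j,a$, where $0\le t\le1$. Then $q_j\pm z_j\le(1-t)q_j+tq_{j+1}+t'$, so
$$U_j\pm\sum p^{y_j}(a,k)z_{j+k}(a)\le\mathcal T_j(q\pm z)\le U_j+tE_j+t'.$$
Thus adding $z$ to $q$ changes both the optimal value and the fixed-policy value by at most $tE_j+t'$.

Suppose the changes in the next layer are at most $h'E_j$. By Lemma 2, the changes in $q_j$ are at most $\big(h+\frac{h'}{1-1/n}\big)D_j+hE_0$. This includes $j>J$, because $D_j=D_J$ there. The changes in $U_j$ are then at most $\big(2h+\frac{h'}{1-1/n}\big)E_j$. Since $(1-1/n)^{-(n-1)}\le e$, the coefficient never exceeds $2enh\le6nh$.

For $\Delta_j=c/3$, the coefficient is $1/3$ in the last layer. For $h'\ge1/3$ we have $c/3+h'PE_j\le\frac{h'}{1-1/n}D_j$. The coefficient therefore never exceeds $e/3<1$. ∎

Write $\pi=\pi_\lambda$, and let $d(s,j)$ be its visitation probabilities. Call $(s,j)$ *live* if $|y_j(s)|\le L-1$. For an array $z$, define
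$$\nu_{s,j}(z)=z_j(s,0)-z_j(s,1)-y_j\kappa\sum_a\sum_{k\ge1}2^{-k}(z_{j+k}-z_j)(s,a),$$
$$N(z)^2=\sum_{(s,j)\text{ live}}d(s,j)\,\frac{S''(y_j)}{\tau_j}\,\nu_{s,j}(z)^2.$$
Let $R(\Delta)=f'-f-\mathbb E^\pi[\Delta]\ge0$, where $f'$ is the perturbed optimal value.

**Lemma 4.** *If $\Delta$ is $h$-admissible with $h\le2\alpha$, then*
$$\tfrac1{13}N(\dot q)^2\le R(\Delta)\le6N(\dot q)^2+2\zeta,\qquad 6N(\dot q)^2\le\beta h^2B^\pi.$$
*The last bound still holds if each term of $N(\dot q)^2$ is maximized separately over $h$-admissible perturbations.*

*Proof.* Write $R=R(\Delta)$ and $\omega=60Lnh\le1/(108n)$. By Lemmas 2 and 3, both $z=q'-q$ and $z=\dot q$ satisfy
$$\sum_a\sum_{k\ge0}2^{-k}|z_{j+k}(s,a)|\le6nh(\tau_j/\kappa+4E_0)\le\omega\tau_j.$$
Drop the indices $(s,j)$. It follows that $|\tau'-\tau|\le\kappa\omega\tau\le\tau/12$. When $|y|\le L$, it also follows that $|\nu(z)|\le\frac32\omega\tau$. Since $y'-y=\nu(q'-q)/\tau'$, in that case $|y'-y|\le1$.

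*Local losses.* By (6), the one-step loss of $\pi$ in the perturbed MDP is
$$\tau'\big[S(y')-S(y)-S'(y)(y'-y)\big],$$
and $R$ is the $d$-weighted sum of these losses.

At a live pair, $S''$ stays within a factor $e$ of $S''(y)$ between $y$ and $y'$. The loss is therefore between $\frac16$ and $\frac32$ times $S''(y)\nu(q'-q)^2/\tau$.

At any other pair, say with $y>L-1$, we have $y'\ge(y-\omega)/(1+\kappa\omega)\ge L-2$. Since $S''$ vanishes beyond $L$, and $|y'-y|\le1$ if $y\le L$, the bracket is at most $2\Pr(X\ge L-2)\le8e^{-L}$. The loss is at most $6Ce^{-L}$. The total mass of $d$ is $n$, so
$$\tfrac16N(q'-q)^2\le R\le\tfrac32N(q'-q)^2+\zeta.\tag{7}$$

*Replacing $q'-q$ by $\dot q$.* The array $\tilde q=q'-q-\dot q\ge0$ is the expected total of the later losses. Thus, in each layer, $\sum d(s,j)\sum_{a,k}p^y(a,k)\tilde q_{j+k}\le R$.

At a live pair, the coefficients of $\nu$ have size at most $\frac32$ for $k=0$, and $\kappa|y|2^{-k}$ for $k\ge1$. Lemma 1 gives
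$$S''(y)|\nu(\tilde q)|\le6\sum_{a,k}p^y(a,k)\tilde q_{j+k}.$$
Also $|\nu(\tilde q)|\le3\omega\tau$. Hence $N(\tilde q)^2\le18\omega nR\le R/6$. Since $N$ is a seminorm, (7) yields
$$R\le3N(\dot q)^2+\tfrac12R+\zeta,\qquad N(\dot q)^2\le12R+\tfrac13R.$$
This proves the two-sided bound.

*Size of $N$.* By Lemma 1, the term of $N(\dot q)^2$ at $(s,j)$ is at most $9\omega^2d(s,j)S_0(y)\tau$. Now $S_0(y)\tau=U_j(s)-\sum_a\pi_y(a)q_j(s,a)$, and $q_j$ dominates the optimal unregularized $Q$-function. So $S_0(y)\tau$ is at most the expected bonus that $\pi$ collects from $(s,j)$ onward. Summing over layers gives $N(\dot q)^2\le9\omega^2nB^\pi\le\beta h^2B^\pi/6$. ∎

**Lemma 5.** *Suppose $\langle\lambda,V^{\bar\pi}\rangle+B^{\bar\pi}\ge f(\lambda)-\delta$. For $h$-admissible $\Delta$ with $h\le2\alpha$,*
$$\mathbb E^\pi[\Delta]\le\mathbb E^{\bar\pi}[\Delta]+\delta+\beta h^2B^\pi+2\zeta.$$
*Moreover, $B^\pi\le2B^{\bar\pi}+\beta'(\delta+3\zeta)$.*

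*Proof.* Under the perturbation $-\Delta$, the optimal value is $f-\mathbb E^\pi[\Delta]+R(-\Delta)$. The policy $\bar\pi$ achieves at least $f-\delta-\mathbb E^{\bar\pi}[\Delta]$. Lemma 4 gives the first claim.

Apply it to $\Delta_j=t(j+1)c$, with $t=2/\beta'$ and $h=t(J+1)\le2\alpha$. Then $\beta h^2=t/2$, and (5) gives $t(B^\pi-\zeta)\le tB^{\bar\pi}+\delta+\frac t2B^\pi+2\zeta$. Rearrange. ∎

**Lemma 6.** *Fix a Markov policy of the regularized MDP, with state-action visitation $x$. Let a nonnegative scalar reward have expected total $\psi(s)$ from $(s,0)$, and $\bar\psi$ from the start. Then $\sum_{s,a}x(s,a)\big(\psi(s)+P\psi(s,a)\big)\le2n^2\bar\psi$.*

*Proof.* Because of the resets, $(s,0)$ is visited with at least $1/n$ times the probability of $s$. The mean of $\psi$ over any layer is therefore at most $n\bar\psi$. Each layer is counted at most twice. ∎

The next lemma is the Gaussian form of [12, Lemma 3.2].

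**Lemma 7.** *Let $\emptyset\ne\mathcal K'\subset\mathcal K$ be compact convex subsets of the ball of radius $2\bar w$ about the origin. Then*
$$\|\mathrm{st}(\mathcal K)-\mathrm{st}(\mathcal K')\|\le2\sqrt L\,\big(w(\mathcal K)-w(\mathcal K')\big)+4\bar w\sqrt m\,e^{-L}.$$

*Proof.* Let $\psi$ be the difference of the support functions, so that $0\le\psi(Z)\le4\bar w\|Z\|$. Gaussian integration by parts shows that the Steiner points differ by $\mathbb E[Z\psi(Z)]$. For a unit vector $v$, bound $\langle v,Z\rangle$ by $2\sqrt L+(\langle v,Z\rangle-2\sqrt L)_+$. The second term has second moment at most $e^{-2L}$. Apply Cauchy–Schwarz. ∎

An origin-symmetric convex set contains $[-u,u]$ for each of its points $u$. Its radius is thus at most twice its width.

**Lemma 8.** *Let $\hat\Sigma$ be the empirical second moment of $k$ independent samples from $N(0,\Sigma)$, and let $\mu>0$. There is an absolute constant $c_1$ such that, if $k\ge c_1(\operatorname{tr}\Sigma/\mu+L)$, then with probability at least $1-e^{-L}$,*
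$$\tfrac12(\Sigma+\mu I)\preceq\hat\Sigma+\mu I\preceq\tfrac32(\Sigma+\mu I).\tag{8}$$

*Proof.* By [20], for Gaussian samples with covariance $K$, with probability at least $1-e^{-L}$ the spectral error is $O(\|K\|\max\{t,\sqrt t\})$, where $t=(\operatorname{tr}K/\|K\|+L)/k$. Apply this after multiplying the samples by $(\Sigma+\mu I)^{-1/2}$. Then $\|K\|\le1$ and $\operatorname{tr}K\le\operatorname{tr}\Sigma/\mu$. ∎

## B Proofs in Section 3

### B.1 Proof of Proposition 1

Changing $\lambda$ to $\lambda+M^\top u$ is the perturbation $\langle u,Mr\rangle$. Replacing it by $\langle u,\tilde r\rangle$ subtracts $\langle u,W(s)\rangle$ from every value at $s$, for every policy. This changes neither $R$ nor any $\nu_{s,j}(\dot q)$. The new perturbation is $\|u\|$-admissible, because $c\le D_0$.

Let $Q_j(s,a)\in\mathbb R^m$ be the vector $Q$-function of $\pi_\lambda$, with $Q_j=Q_J$ for $j>J$. Set
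$$v_{s,j}=\sqrt{d(s,j)S''(y_j)/\tau_j}\;M\nu_{s,j}(Q),\qquad \Sigma_\lambda=\sum_{(s,j)\text{ live}}v_{s,j}v_{s,j}^\top.$$
Then $N(\dot q)^2=u^\top\Sigma_\lambda u$, and Lemma 4 gives (3). Its last assertion gives $6\operatorname{tr}\Sigma_\lambda\le\beta B^{\pi_\lambda}$.

In Lemma 5, let $\bar\pi$ attain $g(\lambda)$ using pure actions, and let $\delta$ be its suboptimality in the regularized MDP. Then $B^{\bar\pi}+\delta=f-g\le\Psi-F^*$. Hence $B^{\pi_\lambda}\le\beta'(\Psi-F^*+3\zeta)$, which proves the trace bound.

Computing $Q$ takes $m$ backward passes. With independent standard normal $Z_{s,j}$, the vector $\sum Z_{s,j}v_{s,j}$ has law $N(0,\Sigma_\lambda)$. It is $M$ times a linear combination of the vectors $Q_j(s,a)$ with known scalar coefficients. Propagating those coefficients forward under $\pi_\lambda$, and pairing the result with $r$, computes it in one pass. ∎

### B.2 Proof of Proposition 2

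Call one execution of step 3 a *phase*. Fix its values $v,G,\delta$, so that $G>\epsilon$ and $\delta>\chi G$. Write $\nabla f(u)=MV^{\pi_u}$ and
$$\Psi_u(u')=f(u)+\langle\nabla f(u),u'-u\rangle+\phi(u').$$
Once the pair of $\pi_u$ is in $\mathcal M$, we have $\hat\Psi\ge\Psi_u$.

**Lemma 9 (Ball).** *Let $y\in\Omega$ and $\mathcal X=\{u\in\Omega:\|u-y\|\le\alpha\}$. With $O(L^2)$ policies and rounds, one can find $u\in\mathcal X$ such that*
$$\min_{\mathcal X}\Psi_u\ge\Psi(u)-\frac\chi{8T}\max\{\Psi(u)-F(v),G\}.\tag{9}$$
*In the sampled version, each policy uses $O(\beta\beta'T\alpha^2/\chi+L)$ passes and fails with probability at most $e^{-L}$.*

*Proof.* A stage starts from $u_0\in\mathcal X$, initially $u_0=y$. Set
$$\Gamma=\max\{\Psi(u_0)-F(v),G\},\qquad \mu=\frac{\chi\Gamma}{256T\alpha^2},\qquad \tilde f(u)=f(u)+\mu\|u-u_0\|^2.$$
At $u_i$, let $K=\Sigma_{u_i}+\mu I$. Let $\hat K$ be $K$ itself, or its estimate satisfying (8). Take
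$$u_{i+1}\in\arg\min_{u\in\mathcal X}\big\{\langle\nabla\tilde f(u_i),u-u_i\rangle+12(u-u_i)^\top\hat K(u-u_i)+\phi(u)\big\}.$$

Inequality (3) holds for $\tilde f$ with the matrix $K$. Let $u^*$ minimize $\tilde f+\phi$ on $\mathcal X$, and let $e_i$ be the suboptimality of $u_i$. Compare $u_{i+1}$ with $u_i+t(u^*-u_i)$ for $t=1/234$, so that $18t^2=t/13$. The two sides of (3) give
$$e_{i+1}\le(1-t)e_i+2\zeta.$$
Hence $\Psi(u_i)\le\Psi(u_0)+468\zeta$ throughout. Since $F(v)\le F^*$, Proposition 1 gives $\operatorname{tr}\Sigma_{u_i}\le2\beta\beta'\Gamma$. Lemma 8 then gives the stated sample size.

After $O(L)$ steps we reach a point $u$ with suboptimality at most $469\zeta$. For $u'\in\mathcal X$, apply the upper bound in (3) at $u+\sqrt\zeta(u'-u)$. With $K$ now evaluated at $u$, we obtain
$$\langle\nabla\tilde f(u),u'-u\rangle+\phi(u')-\phi(u)\ge-\sqrt\zeta\,(471+24\alpha^2\|K\|)\ge-\frac{\chi\Gamma}{32T},$$
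because $\sqrt\zeta$ is negligible. The quadratic term of $\tilde f$ contributes at most $8\mu\alpha^2=\chi\Gamma/(32T)$ to the left side. Therefore $\min_{\mathcal X}\Psi_u\ge\Psi(u)-\chi\Gamma/(16T)$.

If $\max\{\Psi(u)-F(v),G\}\ge\Gamma/2$, this implies (9), and we return $u$. Otherwise we start a new stage from $u$. The polynomially bounded number $\Gamma>\epsilon$ can halve only $O(L)$ times. ∎

*Proof of Proposition 2.* In one phase, $\bar u$ changes at most $2T$ times. Consider a step in which it does not change, so $\Psi(u)>\Psi(\bar u)-\delta/(8T)$. The right side of (9) is increasing in $\Psi(u)$, and $\Psi(\bar u)-F(v)\le G<\delta/\chi$. The updated model therefore satisfies
$$\hat\Psi>\Psi(\bar u)-\frac\delta{4T}\quad\text{on }\mathcal X.\tag{10}$$

Suppose the updated level set contained a point $u'$ with $\|u'-z\|\le\alpha T$. Then $\bar u+(u'-\bar u)/T$ lies in $\mathcal X$. By convexity, its model value is at most
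$$(1-\tfrac1T)\Psi(\bar u)+\tfrac\ell T<\Psi(\bar u)-\frac\delta{4T},$$
contradicting (10).

So either the level set becomes empty, or its Steiner point moves by at least $3\alpha T/4$. In the second case, Lemma 7 shows that its width drops by at least $\alpha T/(4\sqrt L)$. The level sets of a phase are nested and have width at most $\bar w$. There are thus at most $4\sqrt L\,\bar w/(\alpha T)+1\le4\sqrt L\,T+1$ such steps.

By (2) and the minimax theorem, $\min_\Omega\hat\Psi=\max_{\mathcal M}\{F(v)+b\}$. Hence $\delta=\Psi(\bar u)-\min_\Omega\hat\Psi$ in step 1. Either way of ending a phase multiplies this gap by at most $3/4$. A phase starts only when $\delta>\chi\epsilon$, so there are $O(L)$ phases. With Lemma 9, the total is $O(L^{7/2}T)$.

It remains to realize $(v,b)$. Each point of $\mathcal Z_i$ is realized with pure actions by Proposition 3(1), and its bonus is nonnegative. These passes form one round. A mixture of these policies and the policies $\pi_u$ realizes $(v,b)$. Since $\mathcal P$ is convex, conditioning on $(s,j)$ turns the mixture into a Markov policy $\bar\pi$ with the same visitation probabilities. Finally, $\delta\le\chi G$ implies $B^{\bar\pi}\ge b\ge(1-\chi)G$. ∎

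### B.3 Proof of Proposition 3

The vector $W+\tilde Y$ lies on the segment from $W$ to $MV_0$, so its norm is at most $\sqrt m$. Hence (4) defines an anchor. For a scalar reward $\sigma(s,a)$, let $b_\sigma(s)$ be its expected total under $\bar\pi$ from $(s,0)$.

**Part 1.** For $|t|\le1$, define $x^t$ by
$$\langle x^t,\sigma\rangle=\langle x,\sigma\rangle+\frac1{3n^2}\sum_{s,a}t\,x\,(\sigma+Pb_\sigma-b_\sigma)\quad\text{for all }\sigma.$$
By Lemma 6, this is nonnegative whenever $\sigma\ge0$. Thus $x^t\ge0$.

If $\sigma=\psi-P\psi$ for a function $\psi$ of the state, then $b_\sigma=\psi$ and the correction vanishes. So $x^t$ satisfies the same flow equations as $x$, and is a visitation measure. Its value vector $\langle x^t,r\rangle$ is the point of $\mathcal Z$ indexed by $t$. One forward pass of $\bar\pi$ from a signed source computes $x^t$.

**Part 2.** By (2),
$$0\le f(\lambda)-\langle\lambda,V^{\bar\pi}\rangle-B^{\bar\pi}\le G-B^{\bar\pi}\le\chi G.\tag{11}$$
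In particular, $\langle x,c\rangle\le B^{\bar\pi}\le G$.

The vector $Y(s)$ is the expected total of $\tilde r$ from $(s,0)$. Hence $\|Y\|\le b_c$ and $MA=\tilde r+PY-Y$. Lemma 6 gives
$$\operatorname{tr}H=\sum x\|MA\|\le3n^2G.$$
By Cauchy–Schwarz,
$$\sum x\|(I-\Pi)MA\|\le\sqrt{\operatorname{tr}H\cdot\operatorname{tr}((I-\Pi)H)}\le\sqrt{3n^2G\,m\theta}=\frac G{4(J+1)}.\tag{12}$$

Let $\psi(s)$ be the suboptimality of $\bar\pi$ from $(s,0)$ in the regularized MDP. It is an expected total of nonnegative one-step losses. By (11), their expected total from the start is at most $\chi G$.

Under the perturbation $c/3$, the policy $\bar\pi$ has value $U_0-\psi+b_c/3$. Lemma 3 therefore gives $b_c\le3(E_0+\psi)$, and so $\|Y-\tilde Y\|\le3\psi$.

Put $c^\circ=\|(I-\Pi)(\tilde r+P\tilde Y-\tilde Y)\|$. Lemma 2 gives the pointwise bound below, while (12) and Lemma 6 give the average bound:
$$c^\circ\le c+3PE_0+3E_0\le6(D_0+E_0),\qquad \langle x,c^\circ\rangle\le\frac G{4(J+1)}+6n^2\chi G.$$

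The new shaped reward is $(1-\eta)\tilde r+\eta(I-\Pi)(\tilde r+P\tilde Y-\tilde Y)$. Its norm $c^+$ satisfies $c^+-c\le\eta(c^\circ-c)$ and $|c^+-c|\le\eta(c^\circ+c)$. Changing the anchor is the perturbation $\Delta_j=(j+1)(c^+-c)$. It is $h$-admissible with $h=7(J+1)\eta\le2\alpha$. By (5),
$$\mathbb E^{\bar\pi}[\Delta]\le\eta\Big(\frac G4+6n^2(J+1)\chi G-(1-\chi)G+\zeta\Big)\le-\frac{\eta G}2.$$

Lemma 5 and (11) give $B^{\pi_\lambda}\le2G+\beta'(\chi G+3\zeta)\le3G$. Combining Lemmas 4 and 5,
$$\Psi^+(\lambda)-\Psi(\lambda)=\mathbb E^{\pi_\lambda}[\Delta]+R(\Delta)\le-\frac{\eta G}2+\chi G+6\beta h^2G+4\zeta.$$
Here $\chi=\eta/8$, $6\beta h^2=73.5\beta'\eta^2\le\eta/8$, and $4\zeta\le\eta G/8$. This proves part 2.

**Part 3.** Let $\mathcal K=M^{-\top}\mathcal C^+$. Since $(M^+)^{-\top}=\big(I+\frac\eta{1-\eta}\Pi\big)M^{-\top}$, the new width is at most
$$w(M^{-\top}\mathcal C)+2\eta\,\mathbb E\max_{u\in\mathcal K}\langle\Pi Z,u\rangle.$$
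Index state-action pairs by $i$, and put $a_i=MA_i$ and $X_i=\theta\langle a_i/\|a_i\|,H^\dagger\Pi Z\rangle$. Each $X_i$ is a centered Gaussian of variance at most $1$. Since $\Pi Z=HH^\dagger\Pi Z$,
$$\langle\Pi Z,u\rangle=\frac1\theta\sum_ix_i\langle a_i,u\rangle X_i.$$

Every $u\in\mathcal K$ satisfies $\sum_ix_i|\langle a_i,u\rangle|\le3n^2G$ and $\|u\|\le2\bar w$. Split $|X_i|$ at $\sqrt{2L}$, and use $\mathbb E(|X_i|-\sqrt{2L})_+\le e^{-L}$ and $\sum_ix_i\|a_i\|\le3n^2G$. This gives
$$\mathbb E\max_{u\in\mathcal K}\langle\Pi Z,u\rangle\le\frac{3n^2G}\theta\big(\sqrt{2L}+2\bar we^{-L}\big)\le288\sqrt L\,n^4(J+1)^2m.\qquad∎$$

### B.4 Proof of Theorem 1

**The layered problem.** Let $\Psi_k$ be the objective for the $k$-th anchor. Set $\mathcal C_0=\Lambda$ and $\mathcal C_{k+1}=\mathcal C_k^+$, and let $\epsilon_k=\Psi_k(\lambda_k)-F^*$. Then $0\le\epsilon_k\le G_k$.

We argue by induction on $k$, assuming that Proposition 2 applied to all earlier calls. At every earlier step $i$ that did not stop, Proposition 3(2) gives
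$$0\le\Psi_{i+1}(\lambda_i)-F^*\le\epsilon_i-\eta G_i/8\le(1-\eta/8)\epsilon_i.$$
InnerLoop does not increase the objective, so
$$\epsilon<G_i\le8\epsilon_i/\eta\le8e^{-\eta i/8}\epsilon_0/\eta.$$
This forces $i<8L/\eta$. There are thus at most $9L/\eta$ anchor changes, and Proposition 3(3) gives
$$w(M_k^{-\top}\mathcal C_k)\le\sqrt m+5184L^{3/2}n^4(J+1)^2m\le\bar w.$$

Now suppose $\lambda\in\Lambda$ has initial model value at most $\Psi_k(\lambda_{k-1})$. For each $i<k$, the model contains $\mathcal Z_i\times\{0\}$, so
$$\langle\lambda,V^{\bar\pi_i}\rangle+\frac1{3n^2}\sum x_i|\langle\lambda,A_i\rangle|+\phi(\lambda)\le\Psi_k(\lambda_{k-1})\le\Psi_i(\lambda_i).$$
Here $x_i,A_i$ are the arrays of step $i$. By (2), $\sum x_i|\langle\lambda,A_i\rangle|\le3n^2G_i$, and hence $\lambda\in\mathcal C_k$. Proposition 2 therefore applies to call $k$, which completes the induction.

At termination, $F(V^{\bar\pi_k})=\Psi_k(\lambda_k)-G_k\ge F^*-\epsilon$. The number of policies and rounds is
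$$O\big((L/\eta)L^{7/2}T\big)=O\big(\sqrt m\,n^6J^3L^8\big)=\sqrt m\,n^9L^{O(1)}.$$

In the sampled version, each policy inside Ball uses $\sqrt m\,n^{13}L^{O(1)}$ passes. Each anchor uses a further $O(m+L/\eta)$ passes, to realize $\bar\pi_k$ and to compute $A$ and $PW$. The total is $m\,n^{22}L^{O(1)}$. There are polynomially many uses of Lemma 8, so all succeed with probability at least $1-\epsilon$.

**Reduction from the discounted problem.** Keep the first
$$t_0=\Big\lceil\frac1{1-\gamma}\log\frac{4\sqrt mL_F}{(1-\gamma)\epsilon}\Big\rceil$$
steps, with reward $(1-\gamma)\gamma^tr$ at time $t$. Map the bit strings of length $\lceil\log_2|\mathcal A|\rceil$ onto $\mathcal A$, and choose each action one bit at a time. This gives $n=t_0\lceil\log_2|\mathcal A|\rceil$ layers.

Use the criterion $v\mapsto\frac{1-\gamma}{L_F}\big(F(\frac v{1-\gamma})-F(0)\big)$ and the accuracy $(1-\gamma)\epsilon/(2L_F)$. In the original units, optimization loses at most $\epsilon/2$ and truncation loses at most $\epsilon/4$.

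For the returned policy, let $x(s,a)=\sum_{t<t_0}\gamma^t\Pr(s_t=s,a_t=a)$. Define $\hat\pi(a|s)\propto x(s,a)$, arbitrarily at unvisited states. If $\rho_{t_0}$ is the law of $s_{t_0}$, then
$$\sum_ax(\cdot,a)=\rho-\gamma^{t_0}\rho_{t_0}+\gamma P^\top x.$$
Hence $\langle x,r\rangle=V^{\hat\pi}(\rho)-\gamma^{t_0}V^{\hat\pi}(\rho_{t_0})$, and passing to $\hat\pi$ loses at most another $\epsilon/4$. Since $n=\tilde O(1/(1-\gamma))$ and $L=\tilde O(1)$, the theorem follows. ∎

## C Proofs in Section 4

*Proof of Corollary 1.* First-order optimality gives $\sum_ia_iv_i/v_i^*\le1$ on $\mathcal V$, so $v_i^*\ge a_iv_{\min}$. Let $l_i$ equal $\log$ above $a_iv_{\min}/2$, and its tangent line below that point. Then $F(v)=\sum_ia_il_i(v_i)$ is concave and $(2\sqrt m/v_{\min})$-Lipschitz. For $v\in\mathcal V$,
$$F(v^*)-F(v)\ge\sum_ia_i\Big[\log v_i^*+\frac{v_i-v_i^*}{v_i^*}-l_i(v_i)\Big].$$
Each bracket is convex in $v_i$, nonnegative, and zero at $v_i^*$. At $v_i=(1\pm\epsilon)v_i^*$ it equals $\pm\epsilon-\log(1\pm\epsilon)\ge\epsilon^2/3$. Apply Theorem 1 with accuracy $\epsilon^2\min_ia_i/4$. ∎

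*Proof of Corollary 2.* Apply Theorem 1 to
$$F(v)=v_1-\frac2{(1-\gamma)\epsilon}\max_{i\ge2}(b_i-v_i)_+.$$
Since $F^*\ge V_1^*\ge0$, we get $V_1^{\hat\pi}\ge V_1^*-\epsilon$. The violation is at most $\frac{(1-\gamma)\epsilon}2\big(\frac1{1-\gamma}+\epsilon\big)\le\epsilon$.

For the second claim, we may assume $\xi\le1$. Raise every $b_i$ by $\epsilon'=(1-\gamma)\xi\epsilon/2$. Mixing an optimal value vector with the strictly feasible one, with weight $\epsilon'/\xi$ on the latter, shows that the optimum falls by at most $\epsilon/2$. Apply the first claim with accuracy $\epsilon'$. ∎

*Proof of Corollary 3.* The function $\min_iv_i/c_i$ is concave and $(1/\min_ic_i)$-Lipschitz. Apply Theorem 1. ∎
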